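# Which parameters make the hybrid extragradient method for split feasibility converge in norm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Wong and Yao proved that a Mann type hybrid extragradient method with summable regularization converges weakly to a solution of a split feasibility problem that is also fixed by a strict pseudocontraction. We ask whether tuning the admissible parameters can produce norm convergence from every starting point and index. With one mapping it cannot: on each consistent problem, either all admissible choices give norm convergence or none does, and both cases occur. When $N$ mappings are used cyclically, with weights in fixed proportions, norm convergence depends on the parameters only through these proportions. In separable Hilbert spaces, the possible sets of successful proportions are exactly the $G_\delta$ subsets of the open simplex. For example, there are two firmly nonexpansive mappings of $\ell^2$ for which the method is norm convergent precisely when the ratio of their weights is irrational.

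*Key words and phrases.* Split feasibility problem, hybrid extragradient method, strict pseudocontraction, weak and strong convergence, asymptotic equivalence.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [10] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$
Byrne's CQ algorithm [8] treats it by gradient projection for $f(x)=\frac12\|Ax-P_QAx\|^2$.

Suppose that $k$-strict pseudocontractions $S_1,\dots,S_N:C\to C$ are also given, with $0\le k<1$. We always assume that
$$\Omega:=\Gamma\cap\bigcap_{i=1}^N\operatorname{Fix}(S_i)\ne\emptyset .$$
With $\nabla f_\alpha=\nabla f+\alpha I$ and $[n]=1+(n\bmod N)$, consider the algorithm
$$
\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nP_C(x_n-\lambda\nabla f_{\alpha_n}(x_n)),\\
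v_n=P_C(y_n-\lambda\nabla f_{\alpha_n}(y_n)),\\
x_{n+1}=\sigma_nx_n+\gamma_nv_n+\delta_nS_{[n]}v_n .
\end{cases}\tag{1.1}
$$
We call its parameters *admissible* if

1. $0<\lambda<2/\|A\|^2$, $\alpha_n\ge0$ and $\sum\alpha_n<\infty$;
2. $\beta_n,\sigma_n,\gamma_n,\delta_n\in[0,1]$, $\sigma_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$;
3. the lower limits of $\beta_n$, $\sigma_n$ and $\delta_n$ are positive.

For $N=1$, this is the algorithm of Ceng, Wong and Yao [9, Theorem 3.6], and every parameter choice allowed there is admissible. Their conclusion is weak convergence. The cyclic use of several mappings comes from [9, Theorem 3.3], where nonsummable regularization forces strong convergence of a related scheme.

Examples of Genel and Lindenstrauss [12], Baillon [2] and Hundal [14] show that methods of this kind can fail to converge in norm; see [6] for a recent development. On the other hand, the Mann iteration of one linear nonexpansive mapping converges in norm for constant parameters [3] and for variable ones [4, 5]. These results do not say whether, on a given nonlinear problem, a failure of norm convergence can be repaired by changing the parameters. That is the question studied here.

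We call (1.1) *norm convergent* if $\{x_n\}$ converges in norm for every starting index $n_0$ and every $x_{n_0}\in C$. Put
$$\Delta=\Big\{w\in\mathbb R^N: w_i>0,\ \sum_iw_i=1\Big\}.$$
The parameters have *proportions* $w\in\Delta$ if, for some numbers $s_m$,
$$\delta_{mN+i-1}=s_mw_i\qquad(m\ge0,\ 1\le i\le N).$$
This is no restriction when $N=1$.

In Theorem 3.3 we attach to each problem a set $G\subset\Delta$ such that (1.1), with any admissible parameters of proportions $w$, is norm convergent if and only if $w\in G$. Thus tuning has no effect on norm convergence in the setting of [9, Theorem 3.6]. In Theorem 3.9 we show that the sets $G$ arising in separable spaces are exactly the $G_\delta$ subsets of $\Delta$. As soon as there are two mappings, an arbitrarily small change of the weights can create or destroy norm convergence. Remarks 3.11 compare these results with earlier work.

## 2. Preliminaries

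A mapping $B$ is *$c$-inverse strongly monotone*, where $c>0$, if
$$\langle Bx-By,x-y\rangle\ge c\|Bx-By\|^2$$
on its domain. Finite sums of inverse strongly monotone mappings are inverse strongly monotone. For $c=1$ the condition says that $B$, or equivalently $I-B$, is firmly nonexpansive.

Put $B_i=I-S_i$ and $B_w=\sum_iw_iB_i$. Strict pseudocontractivity means that
$$2\langle B_ix-B_iy,x-y\rangle\ge(1-k)\|B_ix-B_iy\|^2,\qquad x,y\in C.\tag{2.1}$$
Hence $B_i$ is Lipschitz, $I-tB_i$ is nonexpansive for $0\le t\le1-k$, and $B_i$ is demiclosed at $0$. The mapping $T=P_C(I-\lambda\nabla f)$ is also nonexpansive [8]. Define
$$d(x)=\|Ax-P_QAx\|,\qquad r(x)=\Big(d(x)^2+\sum_i\|B_ix\|^2\Big)^{1/2}.$$
Both functions are Lipschitz on $C$, and $\Omega$ is the zero set of $r$.

The special form of the SFP enters through the next lemma.

**Lemma 2.1.** *For $x,z\in\mathcal H_1$ we have $\|\nabla f(x)\|\le\|A\|d(x)$ and*
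$$\langle\nabla f(x),z-x\rangle\le d(x)\,(d(z)-d(x)).$$

*Proof.* With $a=Ax-P_QAx$, we have $\nabla f(x)=A^*a$ and
$$\langle a,Az-Ax\rangle=\langle a,Az-P_QAz\rangle+\langle a,P_QAz-P_QAx\rangle-\|a\|^2 .$$
The middle term is nonpositive. □

**Proposition 2.2** ([7, Théorème 3.1]). *Let $M$ be maximal monotone and let $z$ lie in its domain. There is a unique Lipschitz curve $u$ in that domain with $u(0)=z$ and $-\dot u(t)\in Mu(t)$ for almost all $t\ge0$. Moreover, $\|\dot u(t)\|\le\|\xi\|$ almost everywhere, for every $\xi\in Mz$.*

Composing $I-(1-k)B_i$ with $P_C$ shows that $B_i$ has a monotone Lipschitz extension to $\mathcal H_1$. Therefore $B_w+\nabla f+N_C$, where $N_C$ is the normal cone, is maximal monotone with domain $C$. We write $\Phi_tz$ for the solution of
$$-\dot u\in B_wu+\nabla f(u)+N_C(u),\qquad u(0)=z\in C,\tag{2.2}$$
and define the *norm convergence set* of the problem by
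$$G=\{w\in\Delta:\text{ every solution of (2.2) converges in norm as }t\to\infty\}.$$

**Proposition 2.3** ([3]). *If $C=-C$ and $V:C\to C$ is odd, nonexpansive and asymptotically regular, then $\{V^mx\}$ converges in norm for every $x\in C$.*

The following lemma is immediate from the Cauchy criterion.

**Lemma 2.4.** *Suppose that, for every $\varepsilon>0$, some tail of $\{x_n\}$ stays within $\varepsilon$ of a norm convergent sequence. Then $\{x_n\}$ converges in norm. The same holds with weak convergence in both places.*

## 3. Norm convergence of hybrid extragradient methods

Fix admissible parameters with proportions $w$. Discarding finitely many cycles does not affect norm convergence, so we may assume that $\beta_n,\sigma_n,\delta_n$ are bounded away from zero. Then $0<\inf s_m\le\sup s_m\le N$.

Let $U_n$ be the mapping $x_n\mapsto x_{n+1}$ of (1.1) with $\alpha_n$ replaced by $0$. Omitting the index $n$ and writing $i=[n]$, $y=(1-\beta)z+\beta Tz$ and $v=Ty$, we have
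$$Uz=\sigma z+(1-\sigma)(v-tB_iv),\qquad t=\frac{\delta}{1-\sigma}\le1-k,\tag{3.1}$$
and
$$Uz-z=(1-\sigma)\big[\beta(Tz-z)+(Ty-y)\big]-\delta B_iv.\tag{3.2}$$
In particular, $U_n$ is nonexpansive and fixes $\Omega$ pointwise. Put
$$V_m=U_{mN+N-1}\cdots U_{mN}.$$
We first show that a cycle of the algorithm and a piece of the flow satisfy the same estimates.

**Lemma 3.1.** *There is $K>0$ such that the following hold for all $m$, for both $V=V_m$ and $V=\Phi_{s_m}$, and for all $x,z\in C$.*

(a) $\|Vz-z\|\le Kr(z)$.

(b) *If $x^1,\dots,x^N\in C$ and $R=r(x)+\max_i\|x^i-x\|$, then*
$$\|Vz-x\|^2\le\|z-x\|^2-2s_m\sum_iw_i\langle B_ix^i,z-x\rangle+KR(R+r(z))-K^{-1}r(z)^2 .$$

(c) *There are $x^1,\dots,x^N\in C$ with $\|x^i-x\|\le Kr(x)$ such that*
$$\langle Vx-x,x-z\rangle\le s_m\sum_iw_i\langle B_ix^i,z-x\rangle+Kr(x)(r(x)+r(z)).$$

*Proof.* The constants $c>0$ and those in $O(\cdot)$ below are independent of $m$ and of the points.

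(a) We have $\|Tz-z\|\le\lambda\|A\|d(z)$. Thus the points $y,v$ in (3.1) are within $O(d(z))$ of $z$. By (3.2) and Lipschitz continuity, all points computed in a cycle starting at $z$ are within $O(r(z))$ of $z$. Proposition 2.2 gives the same bound for $\Phi_tz$, $0\le t\le N$. At all these points, the value of $r$ is $O(r(z))$.

(b) Put $E=R(R+r(z))$. If $v\in C$ and $\|v-z\|=O(r(z))$, then $\|B_iv\|=O(r(z))$. Also $\|B_ix^i\|=O(R)$. Applying (2.1) to $v$ and $x^i$ therefore gives
$$2\langle B_iv,v-x\rangle\ge2\langle B_ix^i,z-x\rangle+(1-k)\|B_iv\|^2-O(E).\tag{3.3}$$

Consider first the cycle $z=z_0,z_1,\dots,z_N=V_mz$, and let $v_i$ be the point at which $S_i$ is evaluated. By Lemma 2.1, for any $z'\in C$,
$$\|Tz'-x\|^2\le\|z'-x\|^2+2\lambda d(z')d(x)-\lambda(2-\lambda\|A\|^2)d(z')^2 .$$
Using this twice, together with convexity of the squared norm, we get
$$\|v_i-x\|^2\le\|z_{i-1}-x\|^2-c\,d(z_{i-1})^2+O(E).$$
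Since $t\le1-k$, (3.3) yields
$$\|v_i-tB_iv_i-x\|^2\le\|v_i-x\|^2-2t\langle B_ix^i,z-x\rangle+O(E).$$
Now apply to (3.1) the identity
$$\|\sigma a+(1-\sigma)b\|^2=\sigma\|a\|^2+(1-\sigma)\|b\|^2-\sigma(1-\sigma)\|a-b\|^2.$$
Summing over $i$ gives
$$\|z_N-x\|^2\le\|z-x\|^2-2s_m\sum_iw_i\langle B_ix^i,z-x\rangle-cD^2+O(E),$$
where
$$D^2=\sum_i\big(d(z_{i-1})^2+\|z_i-z_{i-1}\|^2\big).$$
We have $\|v_i-z\|=O(D)$, and (3.2) gives $\|B_iv_i\|=O(D)$. Hence $r(z)=O(D)$, which proves (b) for $V_m$.

For $u(t)=\Phi_tz$, Lemma 2.1 and (3.3) give, almost everywhere on $[0,s_m]$,
$$
\begin{aligned}
\frac d{dt}\|u-x\|^2&\le-2\langle B_wu+\nabla f(u),u-x\rangle\\
&\le-2\sum_iw_i\langle B_ix^i,z-x\rangle-c\,r(u)^2+O(E).
\end{aligned}
$$
Since $\|\dot u\|=O(r(z))$, we have $r(u(t))\ge r(z)/2$ on an initial interval of fixed positive length. Integration proves (b) for the flow.

(c) Put $E'=r(x)(r(x)+r(z))$. Let $x'$ be a point computed in the cycle starting at $x$. The projection inequality and Lemma 2.1 give
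$$
\begin{aligned}
\langle Tx'-x',x-z\rangle&=\langle Tx'-x',Tx'-z\rangle+O(r(x)^2)\\
&\le\lambda\langle\nabla f(x'),z-Tx'\rangle+O(r(x)^2)\\
&\le\lambda d(x')d(z)+O(r(x)^2)=O(E').
\end{aligned}
$$
Let $x^i$ be the point of this cycle at which $S_i$ is evaluated. By (3.2), the vector $V_mx-x+s_m\sum_iw_iB_ix^i$ is a combination of $2N$ vectors $Tx'-x'$ with coefficients in $[0,1]$. This proves (c) for $V_m$.

For $u(t)=\Phi_tx$ we have, similarly,
$$\langle\dot u,x-z\rangle=\langle\dot u,u-z\rangle+O(r(x)^2)\le\langle B_wu,z-x\rangle+O(E').$$
Integrate over $[0,s_m]$. By the mean value theorem for integrals, (c) holds with all $x^i$ equal to $u(t_*)$ for some $t_*\in[0,s_m]$. □

**Proposition 3.2.** *There is $K'$ such that, for all $m$ and all $x,z\in C$,*
$$\|V_mx-\Phi_{s_m}z\|^2\le\|x-z\|^2+K'\min\{r(x)^2,r(z)^2\}.\tag{3.4}$$

*Proof.* Let $V,V'$ be the two mappings, in either order. By Lemma 3.1(a),
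$$\|Vx-V'z\|^2=\|V'z-x\|^2+2\langle Vx-x,x-z\rangle+O\big(r(x)(r(x)+r(z))\big).$$
Take the points $x^i$ supplied by (c) for $V$, and use them in (b) for $V'$. Then $R=O(r(x))$, and the terms containing $B_ix^i$ cancel. Thus
$$
\begin{aligned}
\|Vx-V'z\|^2&\le\|x-z\|^2+O\big(r(x)^2+r(x)r(z)\big)-K^{-1}r(z)^2\\
&\le\|x-z\|^2+K'r(x)^2 .
\end{aligned}
$$
The two orders together give (3.4). □

**Theorem 3.3.** *Let the parameters of (1.1) be admissible, with proportions $w\in\Delta$. Then every generated sequence converges weakly to a point of $\Omega$. The algorithm is norm convergent if and only if $w\in G$.*

*Proof.* **Step 1.** *Weak convergence when $\alpha_n\equiv0$.*

Taking $x=x^i=p\in\Omega$ in Lemma 3.1(b) gives
$$\|Vz-p\|^2\le\|z-p\|^2-K^{-1}r(z)^2.\tag{3.5}$$
Hence $\sum_mr(z_m)^2<\infty$ along every orbit of either of the recursions
$$z_{m+1}=V_mz_m,\qquad z_{m+1}=\Phi_{s_m}z_m.\tag{3.6}$$
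Intermediate points of a cycle, or of the flow, are within $O(r(z_m))$ of $z_m$. In particular $r(x_n)\to0$ along (1.1). By demiclosedness and the weak lower semicontinuity of $d$, all weak cluster points lie in $\Omega$. Since $\|x_n-p\|$ is nonincreasing for each $p\in\Omega$, Opial's lemma gives weak convergence.

**Step 2.** *The equivalence when $\alpha_n\equiv0$.*

Let $\{z_m\}$ follow one recursion in (3.6). Let $\{z_m'\}$ follow the other, starting from $z'_{m_0}=z_{m_0}$. By (3.4),
$$\sup_{m\ge m_0}\|z_m-z_m'\|^2\le K'\sum_{m\ge m_0}r(z_m)^2.$$
The right side tends to zero as $m_0\to\infty$. By Lemma 2.4, all orbits of one recursion converge in norm if and only if all orbits of the other do. Step 1 takes care of the intermediate points.

**Step 3.** *Summable regularization changes neither conclusion.*

The regularized step differs from $U_nx$ by $O(\alpha_n(1+\|x\|))$. Thus $1+\|x_n-p\|$ grows by a factor of at most $1+O(\alpha_n)$ at each step, and all orbits are bounded. Since $U_n$ is nonexpansive, the regularized and unregularized sequences starting at the same point $x$ and index $n_0$ stay within
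$$O\Big((1+\|x\|)\sum_{n\ge n_0}\alpha_n\Big)$$
of each other. Apply Lemma 2.4 in both directions. The weak limits belong to $\Omega$ because $\Omega$ is closed. □

**Corollary 3.4.** *Let $N=1$. If (1.1) is norm convergent for one admissible choice of parameters, then it is norm convergent for every admissible choice.*

*Proof.* The simplex $\Delta$ consists of one point. □

**Corollary 3.5.** *Suppose that, for some $p\in\Omega$, the sets $C-p$ and $Q-Ap$ are symmetric about $0$ and all mappings $x\mapsto S_i(p+x)-p$ are odd. Then $G=\Delta$. This holds in particular for affine $C$, $Q$ and $S_i$.*

*Proof.* Translation does not change $G$, so assume $p=0$. Given $w\in\Delta$, fix an admissible $\lambda$ and take
$$\alpha_n=0,\quad\beta_n=\sigma_n=\tfrac12,\quad\delta_n=\tfrac12(1-k)w_{[n]},\quad\gamma_n=\tfrac12-\delta_n.\tag{3.7}$$
The cycle mapping is independent of $m$, odd and nonexpansive. It is asymptotically regular by (3.5) and Lemma 3.1(a). Apply Proposition 2.3 and Theorem 3.3. □

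We next construct problems with a prescribed set $G$. The first ingredient is a gradient field that carries one coordinate vector to another, by way of a third, with little loss.

**Lemma 3.6.** *For every $\eta>0$ there is a convex $C^1$ function $h:\mathbb R^3\to[0,\infty)$ with the following properties.*

(a) *$\nabla h$ is firmly nonexpansive, and $\|\nabla h(x)\|^2\le\langle\nabla h(x),x\rangle=2h(x)$.*

(b) *$h(a,0,c)=0$ if and only if $a\le0\le c$.*

(c) *$c\,\partial_3h(a,b,c)\ge-b^2/4$.*

(d) *There are $\tau\ge1$ and a Lipschitz curve $\zeta:[0,\tau]\to[0,\infty)^3$ from $(1,0,0)$ to $(0,0,1)$, lying in the unit ball and of length at most $\pi$, such that*
$$\int_0^\tau\|\dot\zeta+\nabla h(\zeta)\|\,dt\le\eta.$$

*Proof.* Let $m\ge2$, $\phi=\pi/(2m)$ and $0<\varepsilon\le\frac12$. Put $p_0=(1,0,0)$ and, for $1\le l\le m$,
$$
\begin{aligned}
p_l&=(\cos l\phi,\sin l\phi,0),&n_l&=(\sin l\phi,-\cos l\phi,0),\\
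p_{m+l}&=(0,\cos l\phi,\sin l\phi),&n_{m+l}&=(0,\sin l\phi,-\cos l\phi).
\end{aligned}
$$
With $t_+=\max\{t,0\}$, define
$$h(x)=\frac12\sum_{l=1}^{2m}\varepsilon^l\langle n_l,x\rangle_+^2 .$$
Each mapping $x\mapsto\langle n_l,x\rangle_+n_l$ is firmly nonexpansive, and $\sum\varepsilon^l\le1$. This gives (a). Part (b) follows from the definition, and (c) follows from $(s-t)_+t\le s^2/4$.

For (d), note that $\langle n_l,p_j\rangle\le0$ whenever $j\ge l$, and that
$$p_{l-1}-p_l=\sin\phi\,n_l-(1-\cos\phi)p_l,\qquad\langle n_l,p_l\rangle=0.$$
Traverse the chords $[p_{l-1},p_l]$ in order. On the $l$th chord put
$$\zeta=p_l+\theta(p_{l-1}-p_l),\qquad\dot\theta=-\varepsilon^l(\theta+\varepsilon),$$
with $\theta$ decreasing from $1$ to $0$. This takes time $\varepsilon^{-l}\Lambda$, where $\Lambda=\log(1+1/\varepsilon)$.

On this chord, the terms of $\nabla h$ with index less than $l$ vanish. Those with index greater than $l$ have total norm at most $2\varepsilon^{l+1}$. The sum of $\dot\zeta$ and the $l$th term is
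$$-\varepsilon^{l+1}\sin\phi\,n_l-\dot\theta(1-\cos\phi)p_l.$$
The integral in (d) is therefore at most $2m(1-\cos\phi+3\varepsilon\Lambda)$. Choose $m$ large and then $\varepsilon$ small. □

The second ingredient is a linear system that we shall attach to the middle coordinate. It barely affects that coordinate for some proportions and damps it for others.

**Lemma 3.7.** *Let $F,F'$ be disjoint compact subsets of $\overline\Delta$, and let $\eta>0$. There are a finite-dimensional Euclidean space $Z$, a unit vector $g\in Z$, and linear operators $L_w$ on $Z$, depending affinely on $w\in\overline\Delta$, with the following properties.*

(a) *The form $q(z)=\langle L_wz,z\rangle$ is positive definite and independent of $w$.*

(b) *For each $w\in F$ there is $u\in Z$ with $\langle u,g\rangle=1$, $\|u-g\|\le\eta$ and $\|L_wu\|\le\eta$.*

(c) *For each $w\in F'$ there is a quadratic form $W$ with $|W(z)|\le\eta\|z\|^2$ such that, for every continuous real function $\varphi$, all solutions of $\dot z=-L_wz-\varphi g$ satisfy*
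$$\langle z,g\rangle^2\le3\big(q(z)+\varphi^2\big)+\frac d{dt}W(z).$$

*Proof.* By the Weierstrass theorem, choose a polynomial $\psi$ with $\psi^2\le\eta/2$ on $F$ and $\psi\ge1$ on $F'$. Let $D\ge1$ bound its degree.

Let $X$ be the Euclidean space with coordinates $v_\nu$ indexed by the multi-indices $\nu\in\mathbb N_0^N$ with $|\nu|\le D$. Let $g$ be its basis vector of index $0$. Let $Y$ be another Euclidean space, indexed by the nonzero such multi-indices. For each $\nu\ne0$, choose $i(\nu)$ with $\nu_{i(\nu)}>0$, and obtain $\nu'$ by lowering this entry by one. For $\theta>0$, define $E_w:X\to Y$ by
$$(E_wv)_\nu=v_\nu-\theta w_{i(\nu)}v_{\nu'}.$$
The kernel of $E_w$ is spanned by $v(w)=(\theta^{|\nu|}w^\nu)_\nu$. Its restriction to $g^\perp$ is triangular with unit diagonal, so this restriction has an inverse bounded uniformly on $\overline\Delta$.

Fix $\theta$ so small that $\|v(w)-g\|\le\eta/2$ on $\overline\Delta$. Then choose $p\in X$ with $\langle p,v(w)\rangle=\psi(w)$ for all $w$. For $\kappa\ge1$, define on $Z=X\oplus Y$
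$$L_w(v,y)=\big(\langle p,v\rangle p+\kappa^{-1}v+\kappa E_w^*y,\ \ \kappa y-\kappa E_wv\big).$$
Part (a) holds because
$$q(v,y)=\langle p,v\rangle^2+\kappa^{-1}\|v\|^2+\kappa\|y\|^2.$$
We show that (b) and (c) hold for large $\kappa$. All constants below are independent of $w$ and $\kappa$.

The vector $\psi(w)g-p$ is orthogonal to $\ker E_w$. Hence there are uniformly bounded $b\in Y$ and $a\in g^\perp\subset X$ with
$$E_w^*b=\psi(w)(\psi(w)g-p),\qquad E_wa=b.$$
For $u=(v(w)+a/\kappa,\ b/\kappa)$ we obtain
$$L_wu=\big(\psi(w)^2g+O(\kappa^{-1}),\ 0\big).$$
This proves (b) for large $\kappa$.

The equation in (c) reads
$$\dot v=-\kappa E_w^*y-\rho,\qquad\dot y=\kappa E_wv-\kappa y,$$
where $\rho=\langle p,v\rangle p+\kappa^{-1}v+\varphi g$ satisfies $\|\rho\|^2=O(q+\varphi^2)$. Since $\kappa\|y\|^2\le q$,
$$
\begin{aligned}
\frac d{dt}\langle y,E_wv\rangle
&=\kappa\|E_wv\|^2-\kappa\langle y,E_wv\rangle-\kappa\|E_w^*y\|^2-\langle E_w^*y,\rho\rangle\\
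&\ge\frac\kappa2\|E_wv\|^2-K_1(q+\varphi^2).
\end{aligned}
$$
The vector $v-v_0v(w)$ lies in $g^\perp$ and has image $E_wv$, so its norm is $O(\|E_wv\|)$. Taking its inner product with $p$ gives, for $w\in F'$,
$$v_0^2\le\psi(w)^2v_0^2\le2q+K_2\|E_wv\|^2 .$$
With $W(v,y)=2K_2\kappa^{-1}\langle y,E_wv\rangle$, we conclude that
$$v_0^2\le2q+\frac{2K_1K_2}{\kappa}(q+\varphi^2)+\frac d{dt}W .$$
This proves (c) for large $\kappa$. □

**Proposition 3.8.** *Let $F\subset\Delta$ be compact. There are firmly nonexpansive mappings $B_1,\dots,B_N$ of $\ell^2$, each with zero set $\{0\}$, such that the following holds for $w\in\Delta$. If $w\notin F$, every solution of $\dot x=-B_wx$ tends to $0$ in norm. If $w\in F$, some solution does not converge in norm.*

*Proof.* **Step 1.** *Construction.*

For $j\ge1$, take $h_j,\zeta_j,\tau_j$ from Lemma 3.6 with $\eta=2^{-j}$. Take $Z_j,g_j,L_{j,w},q_j$ from Lemma 3.7, applied to $F$ and
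$$F_j'=\{w\in\overline\Delta:\operatorname{dist}(w,F)\ge1/j\},\qquad\eta=\frac{2^{-j}}{\tau_j}.$$
Here $F_j'=\overline\Delta$ if $F$ is empty. Let
$$\mathcal H=\bigoplus_{j\ge1}(\mathbb Re_j\oplus Z_j)\cong\ell^2,$$
where the $e_j$ are unit vectors. For $x=\sum_j(a_je_j+z_j)$, put
$$b_j=\langle z_j,g_j\rangle,\qquad H_j(x)=h_j(a_j,b_j,a_{j+1}),$$
and
$$M_{0,w}x=\min\{a_1,0\}e_1,\qquad M_{j,w}x=\nabla H_j(x)+L_{j,w}z_j\quad(j\ge1).$$
Each $M_{j,w}$ vanishes at $0$ and is affine in $w$. By Lemmas 3.6(a) and 3.7(a), it is inverse strongly monotone, uniformly in $w$.

Choose $\mu_j\in(0,1]$ successively so small that $\mu_jM_{j,w}$ is $2^{j+1}$-inverse strongly monotone and
$$\mu_{j+1}\tau_j/\mu_j\le2^{-j}\qquad(j\ge1).$$
Define $B_w=\sum_{j\ge0}\mu_jM_{j,w}$. The series converges because its $j$th term at $x$ has norm at most $2^{-j-1}\|x\|$. The inequality
$$\Big\|\sum_{j\ge0}\xi_j\Big\|^2\le\sum_{j\ge0}2^{j+1}\|\xi_j\|^2$$
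shows that $B_w$ is firmly nonexpansive. Let $B_i$ correspond to the $i$th vertex of $\overline\Delta$, so that $B_w=\sum_iw_iB_i$. Finally,
$$\langle B_wx,x\rangle=\mu_0\min\{a_1,0\}^2+\sum_{j\ge1}\mu_j\big(2H_j(x)+q_j(z_j)\big).\tag{3.8}$$
If this vanishes, then all $z_j=0$, $a_1\ge0$, and $a_j\le0\le a_{j+1}$ for all $j$. Hence $x=0$.

**Step 2.** *If $w\in F$, some solution does not converge.*

Take $u_j\in Z_j$ from Lemma 3.7(b). Put $t_1=0$ and $t_{j+1}=t_j+\tau_j/\mu_j$, so that $t_j\to\infty$. On $[t_j,t_{j+1}]$ define
$$\xi(t)=\zeta_j^1e_j+\zeta_j^2u_j+\zeta_j^3e_{j+1},$$
where the three coordinates of $\zeta_j$ are evaluated at $\mu_j(t-t_j)$. Then $\xi$ is locally Lipschitz and $\xi(t_j)=e_j$.

On this interval $M_{l,w}\xi=0$ for $l\notin\{j,j+1\}$. For $l=j-1$ this uses $\zeta_j^1\ge0$ and, when $j\ge2$, Lemma 3.6(b). Also $\|M_{j+1,w}\xi\|\le1$. Since $\langle u_j,g_j\rangle=1$, the arguments of $h_j$ along $\xi$ are exactly $\zeta_j$. Consequently,
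$$
\int_{t_j}^{t_{j+1}}\|\dot\xi+B_w\xi\|\,dt
\le2^{-j}+\pi\|u_j-g_j\|+\tau_j\|L_{j,w}u_j\|+\frac{\mu_{j+1}\tau_j}{\mu_j}
\le7\cdot2^{-j}.
$$
Let $x$ be the solution with $x(t_5)=e_5$. Monotonicity of $B_w$ gives
$$\|x(t)-\xi(t)\|\le\int_{t_5}^\infty\|\dot\xi+B_w\xi\|\,ds\le\frac7{16}\qquad(t\ge t_5).$$
Thus $x(t_j)$ is within $7/16$ of $e_j$ for every $j\ge5$, and $x$ does not converge in norm.

**Step 3.** *If $w\notin F$, every solution tends to $0$.*

Let $x$ be any solution. By (3.8), its norm is nonincreasing, and the numbers
$$D_j=\mu_j\int_0^\infty\big(2H_j(x)+q_j(z_j)\big)\,dt$$
satisfy $\sum_jD_j\le\frac12\|x(0)\|^2$.

For all large $j$ we have $w\in F_j'$. The $Z_j$ component of the equation is
$$\dot z_j=-\mu_j(L_{j,w}z_j+\varphi_jg_j),\qquad\varphi_j=\partial_2h_j(a_j,b_j,a_{j+1}),$$
and $\varphi_j^2\le2H_j(x)$. Rescaling time in Lemma 3.7(c) and integrating, we obtain
$$\mu_j\int_0^\infty b_j^2\,dt\le3D_j+2^{1-j}\|x(0)\|^2.\tag{3.9}$$

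Let $\Pi_j$ be the projection onto $\bigoplus_{l>j}(\mathbb Re_l\oplus Z_l)$. In $\langle B_wx,\Pi_jx\rangle$, the terms with $l<j$ vanish and those with $l>j$ are nonnegative. Lemma 3.6(c) therefore gives
$$\frac d{dt}\|\Pi_jx\|^2\le-2\mu_ja_{j+1}\partial_3h_j(a_j,b_j,a_{j+1})\le\frac12\mu_jb_j^2.$$
Together with (3.9), this shows that
$$\sup_{t\ge0}\|\Pi_jx(t)\|\to0\qquad(j\to\infty).$$
Since $I-\Pi_j$ has finite rank, the trajectory is relatively compact. Along some sequence of times tending to infinity, $\langle B_wx,x\rangle\to0$. By Step 1, $0$ is then a norm cluster point. As $\|x(t)\|$ is nonincreasing, $x(t)\to0$. □

**Theorem 3.9.** *Let $N\ge1$ and $G_0\subset\Delta$. The following are equivalent.*

(i) *$G_0$ is the norm convergence set of a problem with $\mathcal H_1$ separable.*

(ii) *$G_0$ is a $G_\delta$ set.*

(iii) *$G_0$ is the norm convergence set of a problem with $C=Q=\mathcal H_1=\mathcal H_2=\ell^2$ and $A=I$, in which every $S_i$ is firmly nonexpansive and $\operatorname{Fix}(S_i)=\{0\}$.*

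*If nonseparable spaces are allowed, every subset of $\Delta$ is a norm convergence set.*

*Proof.* (i) ⇒ (ii). Let $V_w$ be the cycle mapping for the parameters (3.7), with $\lambda$ fixed. It is nonexpansive, fixes $\Omega$ pointwise, and is jointly continuous in $w$ and its argument. The sequence $\{V_w^mx\}$ converges in norm if and only if
$$\inf_m\operatorname{dist}(V_w^mx,\Omega)=0.$$
Indeed, any limit belongs to $\Omega$, and an orbit that enters a ball centered in $\Omega$ stays in it. This infimum is a $1$-Lipschitz function of $x$. If $\{c_j\}$ is dense in $C$, Theorem 3.3 therefore gives
$$G_0=\bigcap_{j,l\ge1}\ \bigcup_{m\ge0}\{w\in\Delta:\operatorname{dist}(V_w^mc_j,\Omega)<1/l\}.$$
This is a $G_\delta$ set.

(ii) ⇒ (iii). Since $\Delta$ is $\sigma$-compact, we can write $\Delta\setminus G_0=\bigcup_{l\ge1}F_l$ with each $F_l$ compact. Apply Proposition 3.8 to each $F_l$, take the orthogonal direct sums of the resulting mappings, and put $S_i=I-B_i$. Here $f=0$ and $N_C=\{0\}$, so (2.2) is the direct sum of the component flows.

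If $w\notin G_0$, one component has a nonconvergent solution. If $w\in G_0$, the norm of every component of every solution decreases to zero. Dominated convergence then gives norm convergence in the direct sum.

The implication (iii) ⇒ (i) is clear. For the last assertion, use the same direct sum construction with one singleton $F=\{w\}$ for each $w\notin G_0$. □

**Corollary 3.10.** *Each of the following occurs for a problem as in Theorem 3.9(iii).*

(a) *$N=1$, and no admissible parameters make (1.1) norm convergent.*

(b) *$N=2$, and admissible parameters with proportions $w$ make (1.1) norm convergent exactly when $w_1/w_2$ is irrational.*

(c) *$N=2$, and they do so exactly when $w_1/w_2$ equals one prescribed positive number.*

*No problem in a separable space with $N=2$ has the rational ratios as its exact set of successful ratios.*

*Proof.* The empty set, the irrationals and singletons are $G_\delta$ sets. The positive rationals are not, by Baire's theorem. Apply Theorems 3.3 and 3.9. □

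**Remarks 3.11.**

(a) Corollaries 3.4, 3.5 and 3.10(a) describe how far the conclusion of [9, Theorem 3.6] can be strengthened within its parameter range. Norm convergence is a property of the data. It holds for all symmetric data, and for some data it fails with every admissible choice.

(b) The transfer of convergence between an iteration and a flow by approximating tails goes back to Passty [15]; see [1] for a general theory. Güler [13] used it for the proximal point algorithm, and Contreras and Peypouquet [11] for forward steps of a cocoercive operator. What is added here is (3.4), which covers a splitting method with nonvanishing steps. It also allows the weight of the SFP steps, relative to the fixed point steps, to fluctuate freely in the admissible range. This last feature comes from Lemma 2.1.

(c) The idea of moving an orbit through successive coordinate planes is due to the constructions in [2, 12, 14], and Lemma 3.6 is a version of it. Such a construction has to exhibit one nonconvergent orbit. Theorem 3.9 requires in addition that *all* orbits converge for every proportion in a prescribed, possibly dense, set. Lemma 3.7 supplies this control. Its mixed quadratic form $W$ is a standard device from hypocoercivity [16]. We know of no earlier characterization of the parameter sets on which an iteration of this kind converges in norm.

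(d) The results in [4, 5] concern one linear or affine mapping, whose relaxations commute. Corollary 3.5 does not require commutativity, but it does not cover the vanishing relaxation parameters allowed in [4]. For $N\ge2$, all our results concern fixed proportions. We make no claim about proportions that change from cycle to cycle.
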